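# Limits on extrapolating ordinary differential equations learned from noisy data with a Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahouel et al. fit an Ordinary Differential Equation (ODE) $\dot x=f(x)$ to $m$ noisy samples of a trajectory on $[0,T]$, with $f$ in a ball of a Reproducing Kernel Hilbert Space (RKHS), and bound the error on $[0,T]$. We study how far such a guarantee can be carried beyond the data. We consider one regularly sampled trajectory, a ball of radius $R$ for the Gaussian kernel, and noise with finite variance and finite Fisher information.

In dimension one, the minimax mean squared error at any fixed later time $T+\tau$ is $m^{-1+o(1)}$. In every dimension $d\ge2$, if $RT\ge1$, it lies for large $m$ between two powers $m^{-\alpha}$, both with $\log(1/\alpha)$ of order $\sqrt{R\tau}+R\tau$. For $d\ge3$, consistent prediction is possible up to a lead time of order $R^{-1}\log\log m$ and impossible beyond a constant multiple of it. The least squares fit of Lahouel et al. attains the upper bounds. The lower bounds for $d\ge2$ come from explicit examples built from a Fatou–Bieberbach map.

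## 1. Introduction

### 1.1. Description of the problem and related works

One reason to fit a differential equation to a time series is that the fitted equation can be run past the last observation. Lahouel, Wells, Rielly, Lew, Lovitz and Jedynak [1] illustrate this in their first figure, and contrast it with regression methods that make no use of the ODE. Their theorem, however, concerns interpolation. It bounds the squared $L^2$ error on the observation window by a quantity of order $m^{-1/2}$, plus a discretization term. We ask what the best possible counterpart of that theorem is at later times.

The question needs a smooth kernel. If the RKHS contains bump functions, the vector field can be changed ahead of the trajectory without changing the data. The Gaussian kernel, used in [1] for the Amyloid study, looks very favorable. Its RKHS consists of entire functions, so any arc of a trajectory determines the whole future. The issue is how stable this determination is.

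Other work on nonparametric ODEs addresses different questions. Zhu and Mirzaei [2] give covering numbers and rates for fitting solutions inside the observation window. Schötz and Siebel [3] prove minimax lower bounds for estimating a Hölder vector field on a region covered by the data. Pan and Bölcskei [4] and Boullé et al. [5] study the identification of equations from solution data. We know of no minimax bounds for extrapolation in the model of [1].

The closest results concern functions rather than equations. Demanet and Townsend [6] give rates for extrapolating analytic functions, and Batenkov, Demanet and Mhaskar [7] do so for entire functions. Trefethen [8] shows that, for a function known only to be bounded and analytic in a strip, the number of correct digits decays exponentially along the strip. Our general upper bound applies this classical principle.

The lower bounds in that literature do not transfer to our problem, because their extremal functions are not required to solve an autonomous ODE with a vector field of bounded RKHS norm. In dimension one, we show that this requirement does remove the polynomial loss. Our main task is to show that in higher dimensions it does not.

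We use the classical construction of Fatou and Bieberbach, in the form given by Rosay and Rudin [9]. Its use to embed discs in $\mathbb C^2$ goes back at least to Stehlé [10]. Our Lemma 4 is an explicit instance of the Bézout identities with growth conditions studied by Hörmander [11].

### 1.2. Main contributions

All the results concern a single regularly sampled trajectory and the Gaussian kernel, under the noise assumptions of Section 3.

1. For $d\ge2$ and each fixed lead time $\tau$, no estimator has a better worst-case rate than $m^{-\beta(\tau)}$, where $\beta(\tau)<1$ decays exponentially in $\tau$. The example is planar, so chaos plays no role in it. This bound extends to other translation invariant kernels, including the sinc kernel.
2. The least squares fit of [1] extrapolates at the rate $m^{-\omega(\tau)}$, up to logarithms. When $RT\ge1$, the quantities $\log(1/\omega)$ and $\log(1/\beta)$ agree up to absolute constants at all lead times.
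3. For $d\ge3$, the longest lead time that allows consistent prediction has order $R^{-1}\log\log m$.
4. For $d=1$, the minimax rate is $m^{-1+o(1)}$ at every fixed lead time.

Section 2 describes the model. Section 3 states the results and explains the main ideas, and Section 4 discusses them. The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Appendix C treats other kernels.

## 2. Model and estimator

### 2.1. Background on the Gaussian RKHS

Let $k(u,v)=e^{-|u-v|^2/2}$ on $\mathbb R^d$; other bandwidths follow by rescaling space. We write $H$ for the RKHS of $k$ and also for that of the matrix-valued kernel $kI_d$, in which $\|f\|^2=\sum_i\|f_i\|^2$. Complex-valued functions are allowed in intermediate steps. Taking real parts does not increase the norm.

Put $\chi(x)=e^{-|x|^2/2}$. The space $H$ consists of the functions $\chi P$ with $P$ entire and
$$\|\chi P\|^2=\pi^{-d}\int_{\mathbb C^d}|P(z)|^2e^{-|z|^2}\,dz<\infty, \tag{1}$$
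see [12]. Equivalently, $\|f\|^2$ is a constant multiple of $\int|\hat f(\xi)|^2e^{|\xi|^2/2}d\xi$. The norm is translation invariant, and it is multiplicative on products of functions of separate variables.

On $\mathbb R^d$, each $f\in H$ is bounded by $\|f\|$ and is $\|f\|$-Lipschitz. It extends to an entire function with
$$|f(z)|\le\|f\|\,e^{|\operatorname{Im}z|^2}. \tag{2}$$
For an entire function $P$ on $\mathbb C^2$ and $L>0$, set $[P]_L=\sup_z|P(z)|e^{-L|z|^{1/3}}$. By (1),
$$\|\chi P\|\le C_L[P]_L . \tag{3}$$

### 2.2. Notations

Fix $R,T>0$ and $r\ge0$. Let $\mathcal X$ be the set of solutions of $\dot x=f(x)$ in $\mathbb R^d$ with $\|f\|\le R$ and $|x(0)|\le r$. This is the class in [1], with the ball centered at zero. We observe
$$y_j=x^*(t_j)+\epsilon_j,\qquad t_j=(j-1)T/m,\qquad j=1,\dots,m .$$
The minimax risk at lead time $\tau>0$ is
$$\mathcal R_m(\tau)=\inf_{\tilde x}\ \sup_{x^*\in\mathcal X}\ \mathbb E\,|\tilde x-x^*(T+\tau)|^2,$$
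where $\tilde x$ ranges over all measurable functions of the data.

### 2.3. The least squares forecast

Let $h>0$ be such that $T/m$ is an integer multiple of $h$. As in Section 3 of [1], let $(\hat z_0,\hat f)$ be an exact minimizer, chosen measurably, of $\sum_j|y_j-z_{t_j/h}|^2$ subject to
$$\|f\|\le R,\qquad |z_0|\le r,\qquad z_{l+1}=z_l+hf(z_l).$$
The forecast $\hat x$ is the solution of $\dot x=\hat f(x)$ with $x(0)=\hat z_0$.

## 3. Extrapolation of the solution: upper and lower bounds

We use the following assumptions.

- $\mathbf A_1$: $x^*\in\mathcal X$.
- $\mathbf A_2$: The $\epsilon_j$ are independent and centered, with $\mathbb E|\epsilon_j|^2\le\sigma^2$.
- $\mathbf A_3$: The $\epsilon_j$ are independent with a common density $p$, and there is $J>0$ such that $\int(\sqrt{p(y-v)}-\sqrt{p(y)})^2dy\le J|v|^2$ for all $v\in\mathbb R^d$.

Assumption $\mathbf A_3$ holds when the Fisher information is finite, that is, when $\sqrt p$ has a square integrable weak gradient. It covers Gaussian noise. It also covers bounded noise of the kind assumed in [1], for example independent coordinates with density $\cos^2(\pi y/2)$ on $[-1,1]$.

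**Theorem 1.** *Assume $\mathbf A_1$ and $\mathbf A_2$, and put*
$$\omega(\tau)=\frac2\pi\arctan\sqrt{\frac{1-e^{-9RT}}{e^{9R\tau}-1}} .$$
*There is a constant $C$, depending only on $R,r,T,\sigma$, such that for all $m\ge3$ and $\tau>0$,*
$$\mathbb E\,|\hat x(T+\tau)-x^*(T+\tau)|^2\le C(1+\tau)^2\Big(\frac{\log^3m}{m}\Big)^{\omega(\tau)} .$$

The exponent $\omega(\tau)$ deteriorates quickly. Our main result is that, from dimension two on, this deterioration is unavoidable.

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. Let $d\ge2$, assume $\mathbf A_3$, fix $\tau>0$, and put*
$$\beta(\tau)=\tfrac12\Big(1+e^{-c_*R\tau}-\sqrt{1-e^{-2c_*R\tau}}\Big).$$
*Then $\mathcal R_m(\tau)\ge c\,m^{-\beta(\tau)}$ for all large $m$, where $c>0$ depends only on $R,T,\tau,J$.*

To compare the two theorems, let $\underline\alpha(\tau)$ and $\overline\alpha(\tau)$ be the lower and upper limits of $-\log\mathcal R_m(\tau)/\log m$ as $m\to\infty$.

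**Corollary 1.** *Let $d\ge2$ and $RT\ge1$, and assume $\mathbf A_2$ and $\mathbf A_3$. There are absolute constants $c,C>0$ such that for every $\tau>0$,*
$$e^{-C(\sqrt{R\tau}+R\tau)}\le\underline\alpha(\tau)\le\overline\alpha(\tau)\le e^{-c(\sqrt{R\tau}+R\tau)} .$$

*Proof.* The theorems give $\omega\le\underline\alpha\le\overline\alpha\le\beta$. Since $\arctan v\le2v\arctan(1/v)$ for $v>0$,
$$\frac1{\omega(\tau)}\le1+2\sqrt{\frac{e^{9R\tau}-1}{1-e^{-9RT}}}, \tag{4}$$
which gives the first inequality. With $y=e^{-c_*R\tau}$, we have both $\beta\le y$ and $\beta\le1-\frac12\sqrt{1-y^2}$. These give the last inequality. ∎

In dimension three and higher we can also let the lead time grow with the sample size.

**Theorem 3.** *There is an absolute constant $C_*$ such that the following hold.*

*(a) In any dimension, under $\mathbf A_2$, the mean squared error of $\hat x(T+\tau)$ tends to zero uniformly over $x^*\in\mathcal X$ and $0<\tau\le(5R)^{-1}\log\log m$.*

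*(b) If $d\ge3$ and $\mathbf A_3$ holds, then for all large $m$ and all $\tau\ge C_*R^{-1}\log\log m$,*
$$\mathcal R_m(\tau)\ge\log\log m .$$

The restriction $d\ge2$ in Theorem 2 is necessary.

**Theorem 4.** *Let $d=1$, assume $\mathbf A_1$ and $\mathbf A_2$, and fix $\tau,\eta>0$. Then*
$$\mathbb E\,|\hat x(T+\tau)-x^*(T+\tau)|^2\le C\,m^{-1+\eta},$$
*where $C$ depends only on $R,r,T,\sigma,\tau,\eta$. If $\mathbf A_3$ also holds, then $\mathcal R_m(\tau)=m^{-1+o(1)}$.*

Here are the main ideas. By (2), every trajectory is analytic in a strip of complex times of width comparable to $1/R$. Theorem 1 follows, and $\omega$ is a harmonic measure in that strip.

For the lower bounds we replace a field $f$ by $(1+F)f$. This keeps the orbit and changes the speed. We want $F$ to be tiny on the observed arc and to grow along the orbit as fast as a bounded analytic function in a strip can. Writing such a function as a power series in the state is too costly, since monomials of degree $n$ have norm $e^{\Theta(n\log n)}$ in (1).

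We therefore change coordinates by an injective entire map $\Phi:\mathbb C^2\to\mathbb C^2$ that grows slowly and omits an open set. Slow growth keeps the transported vector fields in $H$. The omitted set lets us place a Cauchy contour outside the image of $\Phi$. Cauchy's formula then extends bounded analytic functions from the orbit to the whole space, with control of the RKHS norm. A spiral gives Theorem 2, and a helix gives Theorem 3(b).

## 4. Discussion

For the Gaussian kernel, the guarantee of [1] does extend past the last observation, at a polynomial rate. For a scalar equation, a fixed lead time costs nothing in the exponent. For systems, the exponent decays exponentially with the lead time, whatever the estimator.

The proof of Theorem 1 also applies to least squares over a convex class of analytic functions, with no ODE involved (Appendix A.2). So for $d\ge2$ and $RT\ge1$, using the ODE can improve the worst-case value of $\log(1/\alpha)$ by at most a constant factor over this regression guarantee. This does not conflict with good extrapolation on particular systems, or from many trajectories, as in the experiments of [1].

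The obstruction is not sensitivity to initial conditions. Initial errors grow at most like $e^{Rt}$, which alone would permit lead times of order $\log m$. Our lower bounds hold even for $r=0$, when the initial state is known.

Two questions remain open. We have not matched the absolute constants in Corollary 1 and Theorem 3, and we do not know whether Theorem 3(b) holds for $d=2$.

## Appendix A. Upper bounds

In this appendix, constants may depend on $R,r,T,\sigma$. The classical inequalities of Bernstein, Markov, Chebyshev and Landau–Kolmogorov used below can be found in [13].

### A.1. The error on the observation window

Let $x\in\mathcal X$ and $t_0\in\mathbb R$. By (2), $|f|\le eR$ on the complex unit ball around $x(t_0)$. Picard iteration extends $x$ holomorphically to $|t-t_0|<1/(eR)$, with values in that ball.

Put $b=\pi/(9R)$, which is less than $1/(eR)$. Then $\mathcal X\subset\mathcal Y$, where $\mathcal Y$ is the class of functions that are real on $\mathbb R$, holomorphic on $\mathbb S=\{|\operatorname{Im}t|<b\}$, and satisfy $|x(t)|\le r+1+R|t|$ there.

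**Lemma 1.** *Under $\mathbf A_1$ and $\mathbf A_2$, the quantity $\delta=\sup_{[0,T]}|\hat x-x^*|$ satisfies $\mathbb E\delta^2\le C\log^3m/m$ for $m\ge3$.*

*Proof.* Since $\delta$ is bounded, we may assume that $m$ is large. Functions in $\mathcal Y$ are uniformly bounded on a fixed ellipse with foci $0$ and $T$, so their Chebyshev series converge at a uniform geometric rate. Hence there is a deterministic $n$, with $1\le n\le C\log m$, such that $\hat x-x^*$ is within $1/m$ on $[0,T]$ of an $\mathbb R^d$-valued polynomial $P$ of degree at most $n$.

Write $\|v\|_m^2=m^{-1}\sum_j|v_j|^2$ for vectors indexed by the sampling times. Let $Z$ be the fitted Euler path minus $x^*$ at these times. Let $e$ be the same difference for the Euler path of the true parameters.

The fields are bounded by $R$ and $R$-Lipschitz, so the Euler error is at most $Ch\le C/m$. Thus $\|e\|_m+\|Z-P\|_m\le C/m$. Minimality gives $\|\epsilon-Z\|_m\le\|\epsilon-e\|_m$, and therefore
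$$\|Z\|_m^2\le2\langle\epsilon,Z-e\rangle_m+\|e\|_m^2\le2\|\Pi\epsilon\|_m\|P\|_m+C\|\epsilon\|_m/m+C/m^2 .$$
Here $\Pi$ is the orthogonal projection onto sampled polynomials of degree at most $n$. It follows that
$$\|P\|_m^2\le C\big(\|\Pi\epsilon\|_m^2+\|\epsilon\|_m/m+m^{-2}\big).$$
Since $\mathbb E\|\Pi\epsilon\|_m^2\le\sigma^2(n+1)/m$, we get $\mathbb E\|P\|_m^2\le Cn/m$.

By Markov's inequality $\|P'\|_\infty\le2n^2\|P\|_\infty/T$, we have $|P|\ge\|P\|_\infty/2$ on a subinterval of length $T/(4n^2)$. For $m\ge8n^2$, this subinterval contains at least $m/(8n^2)$ sampling times. So $\|P\|_\infty^2\le32n^2\|P\|_m^2$, and the lemma follows. ∎

### A.2. Proofs of Theorem 1 and Theorem 3(a)

The function $g(t)=(\hat x(t)-x^*(t))/(t-T+2ib)$ is holomorphic and bounded by a constant on $\mathbb S$. On $[0,T]$ it satisfies $|g|\le\delta/(2b)$.

The map $t\mapsto\sqrt{e^{9R(t-T)}-1}$ sends $\mathbb S\setminus(-\infty,T]$ conformally onto the right half-plane. The two sides of $[0,T]$ go to the segment with endpoints $\pm i\sqrt{1-e^{-9RT}}$, and $T+\tau$ goes to $\sqrt{e^{9R\tau}-1}$. The harmonic measure of that segment at that point is $\omega(\tau)$.

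The two-constants theorem [14], applied to the subharmonic function $\log|g|$, now gives
$$|\hat x(T+\tau)-x^*(T+\tau)|\le C(1+\tau)\,\delta^{\omega(\tau)} .$$
Jensen's inequality and Lemma 1 prove Theorem 1.

If $\tau\le(5R)^{-1}\log\log m$, then (4) gives $\omega(\tau)\ge c(\log m)^{-9/10}$. For large $m$, the bound in Theorem 1 is then at most $C(\log\log m)^2\exp(-c(\log m)^{1/10})$. This proves Theorem 3(a). ∎

The same proofs apply to the least squares estimator over $\mathcal Y$, with the Euler errors set to zero.

### A.3. Proof of the upper bound in Theorem 4

Constants may now also depend on $\tau$ and on $\eta\in(0,1)$. Let $f^*$ be the true field and $G=f^*-\hat f$. We may assume $\delta>0$, since otherwise $\hat x=x^*$ by analyticity.

Each derivative of $\hat x-x^*$ is bounded on $[0,T]$ by a constant, by Cauchy's estimates. The Landau–Kolmogorov inequality
$$\|u'\|_\infty\le C_n\big(\|u\|_\infty+\|u\|_\infty^{1-1/n}\|u^{(n)}\|_\infty^{1/n}\big)$$
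then bounds the first derivative by $C\delta^{1-\eta}$. Since $\hat f$ is $R$-Lipschitz,
$$|G|\le\delta_1:=C\delta^{1-\eta}\quad\text{on } I=x^*([0,T]).$$

Let $I'=x^*([0,T+\tau])$. The solution $x^*$ is monotone and satisfies $|\ddot x^*|\le R|\dot x^*|$. Hence $|I'|\le\kappa|I|$, with $\kappa=(1+\tau/T)e^{R(T+\tau)}$. By Chebyshev's inequality, every polynomial $P$ of degree at most $n$ satisfies $\sup_{I'}|P|\le(4\kappa)^n\sup_I|P|$. This also holds if $I$ is a point, because then $I'=I$.

Put $a=(4\kappa)^{1/\eta}$. The interval $I'$ lies in a fixed bounded set. By (2) and Cauchy's estimates on a large disc, the Taylor polynomial of $G$ of degree $n$ approximates $G$ on $I'$ to within $Ca^{-n}$. Therefore
$$\sup_{I'}|G|\le(4\kappa)^n(\delta_1+Ca^{-n}).$$
Taking the least $n\ge0$ with $a^{-n}\le\delta_1$ gives $\sup_{I'}|G|\le C\delta_1^{1-\eta}$. By Gronwall's inequality,
$$|\hat x(T+\tau)-x^*(T+\tau)|\le C\Big(\delta+\sup_{I'}|G|\Big)\le C\delta^{(1-\eta)^2}.$$
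Since $\eta$ is arbitrary, Lemma 1 and Jensen's inequality finish the proof. ∎

## Appendix B. Lower bounds

In this appendix, $c$ and $C$ denote positive absolute constants unless stated otherwise. We write $u^\perp=(-u_2,u_1)$.

### B.1. Reduction to two trajectories

**Lemma 2.** *Assume $\mathbf A_3$. Let $f^0,f^1$ be fields of norm at most $R$ on $\mathbb R^{d'}$, where $d'\le d$. Let $x^0,x^1$ be their solutions from a common initial point. If $mJ\sup_{[0,T]}|x^0-x^1|^2\le1/4$, then for every $\tau>0$,*
$$\mathcal R_m(\tau)\ge\tfrac1{16}|x^0(T+\tau)-x^1(T+\tau)|^2 .$$

*Proof.* Translate the initial point to the origin, and extend the fields to $\mathbb R^d$ as $(x,x')\mapsto(f^i(x)\chi(x'),0)$. Both operations preserve norms, so we may regard $x^0,x^1$ as elements of $\mathcal X$.

We now apply Le Cam's method [15]. The squared Hellinger distance is subadditive over independent observations, so it is at most $1/4$ for the two laws of the data. Their total variation distance is then at most $1/2$, and every test errs with probability at least $1/4$ under one of them. Apply this to the test that selects the nearer of the two values $x^i(T+\tau)$ to the estimate. ∎

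For example, take $d'=1$, $f^0=R\chi/2$ and $f^1=(1+a/\sqrt m)f^0$, with $a>0$ small in terms of $R,T,J$. Then $x^1(t)=x^0((1+a/\sqrt m)t)$, and Lemma 2 gives $\liminf m\mathcal R_m(\tau)>0$. This completes the proof of Theorem 4.

### B.2. A Fatou–Bieberbach map and an extension lemma

Consider the Hénon automorphism of $\mathbb C^2$ and its linear part,
$$A(u)=(u_1^2+u_2/8,\ u_1/8),\qquad \Lambda u=(u_2/8,\ u_1/8).$$
Let $\mathcal B=\{u:A^j(u)\to0\}$. Since $|A(u)|\le|u|^2+|u|/8$, this basin contains the ball $|u|\le1/2$.

We use the following form of [9, Theorem 9.1]. Suppose that an automorphism $A$ of $\mathbb C^2$ fixes $0$, and that the eigenvalues of $\Lambda=DA(0)$ satisfy $|\lambda_1|^2<|\lambda_2|\le|\lambda_1|$. Then $\Lambda^{-j}A^j$ converges locally uniformly on the basin of $0$ to a biholomorphic map $\Psi$ of the basin onto $\mathbb C^2$.

Here the eigenvalues are $\pm1/8$, so the theorem applies. Put $\Phi=\Psi^{-1}:\mathbb C^2\to\mathcal B$. The limit formula shows that $\Psi$ and $\Phi$ send real points to real points, and that
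$$\Phi(0)=0,\qquad\det D\Phi=1,\qquad A\circ\Phi=\Phi\circ\Lambda .$$

**Lemma 3.** *For all $z\in\mathbb C^2$, $\ \log(1+|\Phi(z)|)\le C|z|^{1/3}$.*

*Proof.* We have $A^{-1}(u)=(8u_2,\ 8u_1-512u_2^2)$, so $|A^{-1}(u)|\le520\max(1,|u|)^2$. Let $\mu(\rho)=520\max(1,\sup_{|z|\le\rho}|\Phi(z)|)$. From $\Phi=A^{-1}\circ\Phi\circ\Lambda$ we get $\mu(8\rho)\le\mu(\rho)^2$, so $\log\mu(8^j)\le2^j\log\mu(1)$. This proves the claim for $|z|\ge1$. For $|z|\le1$, use $|\Phi(z)|\le C|z|$. ∎

Define
$$U=\{(a,b)\in\mathbb C^2:\ |a|\ge4,\ |b|\le4|a|\}.$$
If $(a,b)\in U$ and $(a',b')=A(a,b)$, then $|a'|\ge\frac78|a|^2\ge3|a|$ and $(a',b')\in U$. So $\Phi$ omits $U$. The next lemma makes this quantitative.

**Lemma 4.** *There are continuous functions $G_1,G_2$ on $U\times\mathbb C^2$, entire in the second argument, such that*
$$\sum_{i=1}^2G_i(w,z)\,(w_i-\Phi_i(z))=1,\qquad |G_i(w,z)|\le Ce^{C|z|^{1/3}} .$$

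*Proof.* Write $A^j(w)=(a_j,b_j)$ and $A^j(\Phi(z))=\Phi(\Lambda^jz)=(u_j,v_j)$. The column vectors $X_j=a_j^{-1}(a_j-u_j,\ b_j-v_j)^{\mathsf T}$ satisfy
$$X_{j+1}=S_jX_j,\qquad S_j=\frac{a_j}{a_{j+1}}\begin{pmatrix}a_j+u_j&1/8\\1/8&0\end{pmatrix}.$$
Let $S=\operatorname{diag}(1,0)$. The upper left entry of $S_j-S$ is $(a_ju_j-b_j/8)/a_{j+1}$. Since $|a_{j+1}|\ge\frac78|a_j|^2$ and $|a_j|\ge3^j$,
$$\|S_j-S\|\le\eta_j:=C3^{-j}(1+|u_j|).$$
Lemma 3 gives $\log(1+|u_j|)\le C2^{-j}|z|^{1/3}$. So the products $P_j=S_{j-1}\cdots S_0$ satisfy
$$\|P_j\|\le\prod_{i\ge0}(1+C3^{-i})(1+|u_i|)\le Ce^{C|z|^{1/3}} .$$

The first row of $P_{j+1}-P_j$ equals the first row of $(S_j-S)P_j$, whose norm is at most $\eta_j\|P_j\|$. Hence the first rows of $P_j$ converge to a row vector $g(w,z)$, uniformly for $w\in U$ and $z$ in compact sets. The first entry of $P_jX_0=X_j$ is $1-u_j/a_j$, which tends to $1$. Thus $gX_0=1$, and we take $(G_1,G_2)=g/a_0$. ∎

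**Lemma 5 (extension).** *Let $\gamma=(\gamma_1,\gamma_2)$ be a pair of rational functions of $\zeta$ with a common denominator $Q$, and suppose that $\zeta$ and $1/Q$ are polynomials in $\gamma_1,\gamma_2$. Let $\Omega\subset\mathbb C$ be a bounded open set with piecewise smooth boundary, such that $Q$ has no zero on $\overline\Omega$ and $\gamma(\partial\Omega)\subset U$.*

*Then there is $L$, depending only on $\gamma$ and $\Omega$, with the following property. For every $\nu$ holomorphic near $\overline\Omega$, there is an entire function $F$ on $\mathbb C^2$ with $[F]_L\le L\sup_\Omega|\nu|$ and*
$$F(\Psi(\gamma(\zeta)))=\nu(\zeta)\qquad\text{whenever }\zeta\in\Omega\text{ and }\gamma(\zeta)\in\mathcal B .$$

*Proof.* The divided difference $(\gamma_i(\xi)-\gamma_i(\zeta))/(\xi-\zeta)$ is a polynomial in $\xi$ and $\zeta$ divided by $Q(\xi)Q(\zeta)$. By hypothesis it equals $D_i(\xi,\gamma(\zeta))$, where $D_i(\xi,\cdot)$ is a polynomial of bounded degree whose coefficients are continuous in $\xi\in\partial\Omega$. Define
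$$F(z)=\frac1{2\pi i}\int_{\partial\Omega}\nu(\xi)\sum_{l=1}^2G_l(\gamma(\xi),z)\,D_l(\xi,\Phi(z))\,d\xi .$$
Lemmas 3 and 4 give the bound on $F$. If $\Phi(z)=\gamma(\zeta)$, the identity in Lemma 4 shows that the sum equals $1/(\xi-\zeta)$. Cauchy's formula then gives $F(z)=\nu(\zeta)$. ∎

We will also transport vector fields. For a real polynomial field $V$ on the plane, put
$$\Phi^*V(z)=D\Phi(z)^{-1}V(\Phi(z)).$$
The map $\Psi$ sends integral curves of $V$ in $\mathcal B$ to integral curves of $\Phi^*V$. Since $\det D\Phi=1$, the entries of $D\Phi^{-1}$ are, up to sign, entries of $D\Phi$. Lemma 3 and Cauchy's estimates therefore give
$$[\Phi^*V]_L\le L, \tag{5}$$
where $L$ depends only on bounds for the degree and the coefficients of $V$.

### B.3. A spiral: proof of Theorem 2

**Step 1: the curve.** Let $N\ge1$ and $M\ge27$ be integers. Put
$$\theta(s)=2NM\arctan\frac s{2M},\qquad\gamma(\zeta)=\zeta\,\big(\cos\theta(\zeta^2),\ \sin\theta(\zeta^2)\big).$$
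With $Q_\pm=(2M\pm i\zeta^2)^{NM}$, we have $\gamma_1\pm i\gamma_2=\zeta Q_\pm/Q_\mp$. So $\gamma$ is rational, with denominator $Q=Q_+Q_-$.

The ring $\mathbb C[\gamma_1,\gamma_2]$ contains $\zeta^2=\gamma_1^2+\gamma_2^2$. It therefore contains $Q_\pm$ and $\zeta Q_\pm$. Since $Q_+$ and $Q_-$ are coprime polynomials in $\zeta^2$, it contains $\zeta$. Finally, $\zeta Q_\pm$ and $Q_\mp$ are coprime polynomials in $\zeta$. Dividing a Bézout identity for them by $Q_\mp$ shows that the ring contains $1/Q_\mp$, and hence $1/Q$.

**Step 2: the domain.** Let $\Sigma$ be the square $|\operatorname{Re}s|,|\operatorname{Im}s|\le6\pi$, on which $|s|<27$. We have $\theta'(s)=N/(1+s^2/(4M^2))$. So $|\theta(s)|\le2N|s|$ on $\Sigma$, and $\theta(s)\ge Ns/2$ on $[0,1]$.

The identity $|\cos(a+ib)|^2=\cos^2a+\sinh^2b$ shows that $|s|^{1/2}|\cos Ns|\ge\sqrt{6\pi}>4$ on $\partial\Sigma$. As $M\to\infty$, $\theta(s)\to Ns$ uniformly on $\Sigma$. Given $N$, we fix $M$ so large that $|s|^{1/2}|\cos\theta(s)|>4$ on $\partial\Sigma$. Then
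$$\Omega=\{\zeta:\ \zeta^2\in\Sigma,\ |\gamma_1(\zeta)|<4\}$$
is bounded and open, and it contains $[0,1/2]$.

Its boundary is a piecewise smooth level set on which $|\gamma_1|=4$ and $|\gamma_2|^2\le27+16$. So $\gamma(\partial\Omega)\subset U$. The zeros of $Q$ have $|\zeta|^2=2M>27$. Thus Lemma 5 applies.

For $\zeta\in\Omega$ and $s=\zeta^2$, we have $|s|^{1/2}|\operatorname{Im}\theta(s)|\le|\gamma_1(\zeta)|<4$. Hence
$$|\operatorname{Im}(\theta(s)^2)|\le2|\theta(s)|\,|\operatorname{Im}\theta(s)|\le16N|s|^{1/2}<100N .$$
So the function $\phi(\zeta)=\theta(\zeta^2)^2/(200N)$ satisfies
$$|\operatorname{Im}\phi|\le1/2\quad\text{on }\Omega . \tag{6}$$

**Step 3: the first field.** Let
$$V(u)=s\,u^\perp+\frac{1+s^2/(4M^2)}{2N}\,u,\qquad s=u_1^2+u_2^2 .$$
Along its real integral curves, the polar angle has derivative $s$, and $\theta'(s)\dot s=s$. So the spiral $\gamma(\zeta)$, $\zeta>0$, is an orbit of $V$.

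The degree and coefficients of $V$ are bounded independently of $N$ and $M$. By (3) and (5), there is an absolute $c_0>0$ such that
$$f^0=c_0R\,\chi\,\Phi^*V\quad\text{satisfies}\quad\|f^0\|\le R/2 .$$
Its solution from $\Psi(\gamma(1/4))$ is $x^0(t)=\Psi(\gamma(\zeta(t)))$ as long as $\zeta(t)\le1/2$, where
$$0<\dot\zeta\le c_0R/N,\qquad\frac d{dt}\theta(\zeta^2)=c_0R\,\chi(x^0)\,\zeta^2 .$$

Put $T'=2(T+\tau)$ and fix $N\ge4c_0RT'$. Then $\zeta(t)\in[1/4,1/2]$ on $[0,T']$. During this time $x^0$ stays in the fixed compact set $\mathcal K=\Psi(\{u\in\mathbb R^2:|u|\le1/2\})$, and $\theta(\zeta^2)\ge N/32$. Therefore
$$\frac d{dt}\phi(\zeta(t))=\frac{\theta(\zeta^2)}{100N}\,c_0R\,\chi(x^0)\,\zeta^2\ge2c_*R\quad\text{on }[0,T'], \tag{7}$$
where $c_*>0$ is absolute. None of these choices depends on $m$.

**Step 4: the second field.** For a real parameter $n\ge1$, put
$$y(\zeta)=\exp\big(\phi(\zeta(T))-\phi(\zeta)\big),\qquad\nu=e^{-n(1+y)}\cos\big(n\sqrt{y^2-1}\big).$$
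The function $\nu$ is holomorphic near $\overline\Omega$, because the cosine is even.

If $q^2=y^2-1$, then $(y-q)(y+q)=1$, so one of $\pm q$ is within distance $1$ of $y$. By (6), on $\Omega$ we get $|\operatorname{Im}q|\le1+|\operatorname{Im}y|\le1+\operatorname{Re}y$. Hence $|\nu|\le1$ on $\Omega$.

Let $v(t)=\nu(\zeta(t))$, which is real. For $t\le T$ we have $y\ge1$. For $t\ge T$ we have $0<y\le1$ and $v=e^{-n(1+y)}\cosh(n\sqrt{1-y^2})>0$. By (7), $y\le e^{-c_*R\tau}$ for $t\ge T+\tau/2$. Since $1+y-\sqrt{1-y^2}$ increases on $[0,1]$,
$$|v|\le e^{-2n}\ \text{ on }[0,T],\qquad v\ge\tfrac12e^{-2n\beta(\tau)}\ \text{ on }[T+\tau/2,\ T+\tau]. \tag{8}$$

Let $F$ be the extension of $\nu$ given by Lemma 5. Replacing it by $\frac12(F(z)+\overline{F(\bar z)})$, we may assume that it is real on $\mathbb R^2$, and we still have $F(x^0(t))=v(t)$. By (3) and (5), there is $\kappa\in(0,1/2]$, independent of $n$, such that $\|\kappa Ff^0\|\le R/2$. Put $f^1=(1+\kappa F)f^0$. Then $\|f^1\|\le R$.

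**Step 5: comparison.** Let $x^1$ be the solution for $f^1$ from $x^0(0)$. It is a time change of $x^0$:
$$x^1(\rho(t))=x^0(t),\qquad\rho(t)=\int_0^t\frac{dt'}{1+\kappa v(t')},\qquad0\le t\le T' .$$
Here $2/3\le\rho'\le2$, so $\rho(T')>T+\tau$.

The curve $x^0$ is injective with nonvanishing derivative on $[0,T']$, and so is bi-Lipschitz. Also $|\dot x^1|\le R$. Writing $x^1(t)-x^0(t)=x^1(t)-x^1(\rho(t))$, we obtain, for $t\le T+\tau$,
$$c'|t-\rho(t)|\le|x^1(t)-x^0(t)|\le R\,|t-\rho(t)|,$$
where $c'>0$ does not depend on $n$. Since $t-\rho(t)=\int_0^t\kappa v/(1+\kappa v)$, (8) gives
$$\sup_{[0,T]}|x^1-x^0|\le RTe^{-2n},\qquad|x^1(T+\tau)-x^0(T+\tau)|\ge c'\Big(\frac{\kappa\tau}6e^{-2n\beta(\tau)}-Te^{-2n}\Big).$$
For large $m$, choose $n$ by $e^{-2n}=(2RT\sqrt{Jm})^{-1}$. Because $\beta(\tau)<1$, the first term in the parentheses dominates. Lemma 2 proves Theorem 2. ∎

### B.4. A helix: proof of Theorem 3(b)

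The factor $\kappa$ above depends on the number of turns of the spiral. With a third coordinate, we can apply Lemma 5 to one fixed circle and keep all norms bounded as the number of turns grows.

**Step 1: the curve.** Apply Lemma 5 with
$$\gamma(\zeta)=\Big(\frac{\zeta+\zeta^{-1}}4,\ \frac{\zeta-\zeta^{-1}}{4i}\Big),\qquad Q=\zeta,\qquad\Omega=\{e^{-3}<|\zeta|<e^3\}.$$
The hypotheses hold because $\zeta^{\pm1}=2(\gamma_1\pm i\gamma_2)$, and because on $\partial\Omega$ we have $|\gamma_1|\ge\frac12\sinh3>4$ and $|\gamma_2|\le\frac12\cosh3<16$.

Put $\Gamma(\theta)=\Psi(\frac12\cos\theta,\frac12\sin\theta)$. Extending $\zeta^k$ for each $k\in\mathbb Z$ gives entire functions $F_k$ with
$$F_k(\Gamma(\theta))=e^{ik\theta},\qquad[F_k]_L\le Le^{3|k|}, \tag{9}$$
where $L$ is absolute. Let $W=\Phi^*V$ for $V(u)=u^\perp$, so that $\Gamma'=W(\Gamma)$.

Let $N\ge1$ be an integer and $\ell=2\sqrt N$. In coordinates $(x,s)\in\mathbb R^2\times\mathbb R$, define
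$$\theta(s)=2N\arctan s,\qquad w(s)=\frac1{\theta'(s)}=\frac{1+s^2}{2N},\qquad Y(x,s)=(W(x),\,w(s)).$$
The field $Y$ is tangent to the helix $s\mapsto(\Gamma(\theta(s)),s)$ and moves along it with $\dot\theta=1$. Both our fields will be scalar multiples of $Y$.

**Step 2: a speed profile.** Let
$$g(s)=\sum_{j\ge0,\ 2^j\le4\ell}2^{-3j/4}\exp\big(-s^2/(2\cdot4^j)\big).$$
Then $0<g\le C$. For $0\le s\le2\ell$, the term with $\max(1,s)\le2^j<2\max(1,s)$ shows that $g(s)\ge c(1+s)^{-3/4}$.

In one variable, the Fourier formula for the norm gives $\|\psi(\cdot/a)\|\le\sqrt a\,\|\psi\|$ for $a\ge1$. Applying this to $e^{-s^2/2}$ and $s^2e^{-s^2/2}$, we get $\|g\|\le C$ and $\|s^2g\|\le C\ell^2$. Since $\ell^2=4N$, also $\|wg\|\le C$. By (3) and (5),
$$\|\chi(x)g(s)Y\|\le C . \tag{10}$$

**Step 3: functions concentrated near $s=\ell$.** Define
$$b(s)=\Big(\frac{1+s^2}{1+\ell^2}\Big)^N\exp\Big(-\frac{2N\ell(s-\ell)}{1+\ell^2}-\frac{(s-\ell)^2}2\Big),\qquad b_j(s)=b(s)\,e^{ij\theta(s)/N},$$
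for integers $0\le j<N$. Note that $b>0$ and $b(\ell)=1$.

Since $e^{i\theta(s)/N}=(1+is)/(1-is)$, we have $b_j(\ell+z)=e^{-z^2/2}P_j(z)$, where, up to a constant of modulus one,
$$P_j(z)=\Big(1+\frac z{\ell-i}\Big)^{N+j}\Big(1+\frac z{\ell+i}\Big)^{N-j}\exp\Big(-\frac{2N\ell z}{1+\ell^2}\Big).$$
This function is entire. The inequality $|1+a|\le\exp(\operatorname{Re}a+|a|^2/2)$ gives, for complex $z$,
$$|P_j(z)|\le\exp\frac{2j|z|+N|z|^2}{1+\ell^2}\le\exp\Big(\frac{|z|}2+\frac{|z|^2}4\Big).$$
Moreover $|w(\ell+z)|\le5+|z|^2$. By (1) and translation invariance,
$$\|b_j\|+\|wb_j\|\le C . \tag{11}$$
In particular, $b$ and $wb$ are bounded on $\mathbb R$ by an absolute constant.

**Step 4: a barrier.** Let $\theta_*=\theta(\ell)$, which lies in $[2N,\pi N]$. Put
$$\nu_0(\theta)=\exp\big(1-\cosh(\theta/4)\big),\qquad\nu(\theta)=\sum_{l\in\mathbb Z}\nu_0(\theta-\theta_*-2\pi Nl).$$
Then $\nu(\theta_*)\ge1$. The interval $[0,N]$ is at distance at least $N$ from $\theta_*+2\pi N\mathbb Z$, so
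$$0<\nu(\theta)\le C\exp\big(-\tfrac12e^{N/4}\big)\quad\text{for }0\le\theta\le N . \tag{12}$$

On $|\operatorname{Im}\theta|\le4$ we have $\operatorname{Re}\cosh(\theta/4)\ge\cos(1)\cosh(\operatorname{Re}\theta/4)$. Shifting the contour gives $|\hat\nu_0(\xi)|\le Ce^{-4|\xi|}$. The function $\nu$ has period $2\pi N$, and its Fourier coefficient at frequency $\xi\in N^{-1}\mathbb Z$ has modulus $|\hat\nu_0(\xi)|/(2\pi N)$. Thus
$$\nu(\theta)=\sum_{k\in\mathbb Z}\sum_{j=0}^{N-1}a_{kj}\,e^{i(k+j/N)\theta},\qquad|a_{kj}|\le\frac CNe^{-4|k|}.$$
Define
$$B(x,s)=\operatorname{Re}\sum_{k,j}a_{kj}F_k(x)\,b_j(s).$$
On the helix, $B=b(s)\nu(\theta(s))$. By (3), (5), (9) and (11),
$$\|\chi(x)BY\|\le C\sum_{k,j}N^{-1}e^{-4|k|}e^{3|k|}\le C . \tag{13}$$

**Step 5: comparison.** Put
$$f^0=c_1R\,\chi(x)\,g(s)\,Y,\qquad f^1=c_1R\,\chi(x)\Big(g(s)-\frac{g(\ell)}{\nu(\theta_*)}B(x,s)\Big)Y .$$
By (10) and (13), both have norm at most $R$ for an absolute $c_1>0$. Let $x^0,x^1$ be their solutions from $(\Gamma(0),0)$. Both remain on the helix.

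The field $f^1$ vanishes at the point of the helix with $s=\ell$. So the third coordinate of $x^1$ stays below $\ell$ forever. The third coordinate of $x^0$ increases. Since $\chi$ is bounded below on $\Gamma$, it reaches $2\ell$ by time
$$\frac CR\int_0^{2\ell}\frac{ds}{w(s)g(s)}\le\frac{CN}R\int_0^\infty\frac{(1+s)^{3/4}}{1+s^2}\,ds=:\frac{C_1N}R .$$
Hence $|x^0(t)-x^1(t)|\ge\ell$ for all $t\ge C_1N/R$.

Now take $N=\lceil4\log(2\log m)\rceil$. Along $x^0$ we have $0\le\dot\theta\le CR$, so for large $m$ the angle stays in $[0,N]$ during $[0,T]$. By (11) and (12), $|f^0-f^1|\le CR/m$ on $x^0([0,T])$. Since $f^1$ is $R$-Lipschitz, Gronwall's inequality gives
$$\sup_{[0,T]}|x^0-x^1|\le CRTe^{RT}/m .$$
For large $m$, Lemma 2 applies and $N\le5\log\log m$. With $C_*=5C_1$, every $\tau\ge C_*R^{-1}\log\log m$ therefore satisfies
$$\mathcal R_m(\tau)\ge\frac{\ell^2}{16}=\frac N4\ge\log\log m .\qquad∎$$

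## Appendix C. Other kernels

A kernel smoother than the Gaussian, such as the sinc kernel listed in [1], does not escape Theorem 2.

**Proposition 1.** *Let $d\ge2$. Let $k$ be a translation invariant kernel on $\mathbb R^d$ that satisfies the Lipschitz condition of [1, Lemma 1] and has a spectral density bounded below by a positive constant near the origin. Then Theorem 2 holds for the RKHS of $kI_d$, with $c_*$ and $c$ also depending on $k$ and $d$.*

*Proof.* We carry out the construction of Appendix B.3 in the plane $\mathbb R^2\times\{0\}\subset\mathbb R^d$, with fields whose other components vanish. That construction uses only two properties of the kernel. The first is translation invariance. The second is the existence of a smooth real function $\chi$, positive on $\mathcal K\times\{0\}$, such that (3) holds for entire functions $P$ of the first two coordinates.

For small $a>0$, take
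$$\chi(x)=\prod_{i=1}^d\prod_{j\ge1}\frac{\sin(ax_i/j^2)}{ax_i/j^2}.$$
This function is positive on $\mathcal K\times\{0\}$, and it is entire of exponential type less than $2a$ in each variable. On $\mathbb R^d$, every factor has modulus at most $1$, and those with $j^2\le a|x_i|/2$ have modulus at most $1/2$. So $|\chi(x)|\le C'e^{-c'|x|^{1/2}}$, with constants depending on $a$ and $d$.

It follows that $\|\chi P\|_{L^2(\mathbb R^d)}\le C_L[P]_L$. By the Paley–Wiener theorem, the Fourier transform of $\chi P$ is supported in $[-2a,2a]^d$. For small $a$, the spectral density is bounded below on this cube. The RKHS norm of $\chi P$ is then at most a constant times its $L^2$ norm, which proves (3). ∎
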